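# Precise Tradeoffs in Linear Regression When the Training Features Are Poisoned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Javanmard, Soltanolkotabi and Hassani computed the optimal tradeoff between standard and adversarial risk in Gaussian linear regression. They proved that adversarial training on clean data attains it as the number $\delta=n/p$ of samples per parameter grows. We determine how far this result extends when the adversary may also move every training feature vector by a Euclidean distance of at most $\xi$. As $\delta\to\infty$, the minimax tradeoff is exactly their curve, with an amount $\min\{V^2,\ \xi^2(V^2+\sigma^2)/(2\log\delta)\}$ of the signal power $V^2$ transferred to the noise power $\sigma^2$. The clean curve therefore remains attainable if and only if $\xi^2=o(\log\delta)$, and approaching it requires exponentially many samples per parameter. A linear-time estimator meets our lower bound, while adversarial training misses it at every training radius. If the feature covariance is unknown, the minimax excess risk is still of order $1/\log\delta$. A convex program then attains order $1/\sqrt{\log\delta}$, and a statistical query lower bound matches this slower rate at polynomial sample sizes. Our main lower bound uses the entropy method of discrepancy theory to construct a data-dependent rotation that moves the parameter far while keeping every sample within budget.

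**Keywords.** Adversarial Training, Data Poisoning, Minimax Lower Bounds, Discrepancy, Linear Regression

## 1 Introduction

An adversary who can perturb the inputs of a deployed model can often perturb its training data too. Small perturbations of all training inputs, with the labels left intact, can ruin the accuracy of a learned model [FGC+21]. Adversarial training is a standard defense against attacks at test time, and it has also been proposed as a defense against this kind of poisoning [TFY+21].

For attacks at test time alone, Javanmard, Soltanolkotabi and Hassani [JSH20] gave a precise account of Gaussian linear regression. They found the Pareto-optimal curve of standard and adversarial risk. Their Theorem 3.5 shows that adversarial training reaches every point of this curve as $\delta=n/p\to\infty$. They also asked how the size and quality of the training data affect the tradeoff. In their model, poor quality means random label noise. We let it mean perturbation by the same type of adversary that acts at test time, and ask:

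> *How much poisoning can the optimal tradeoff survive, and what replaces it beyond that point? How many more samples are needed? Does adversarial training, or any efficient algorithm, remain optimal?*

Existing guarantees for regression under Wasserstein contamination [ZJS22, LL23, CD23, NK26] contain an error term that does not decrease with $n$. When the budget applies to each sample separately, as it does in [JSH20], we show that this term can be removed, and we find the exact cost of removing it.

**Contributions.** Section 2 defines the model.

- We find the exact minimax tradeoff as $\delta\to\infty$, for every poisoning budget $\xi$ (Section 3.1). It depends on the budget only through $\xi/\sqrt{2\log\delta}$. The lower bound holds regardless of computational power, and averaging the samples with the most extreme labels attains it.
- We show that adversarial training does not approach this tradeoff for any fixed $\xi>0$, even if an oracle tunes its radius (Section 3.2). A constant budget suffices to force its output to be zero.
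- We obtain the sharp exponent of the sample complexity, and a sharp threshold below which nothing can be learned (Section 3.3).
- For unknown covariance we exhibit a quadratic gap between the minimax rate and the best rate for efficient statistical query algorithms (Section 3.4).

## 2 Problem formulation

We use the model of [JSH20], with labels and parameters divided by $\sqrt p$.

**Definition 2.1 (Linear regression setting).** Fix $V,\sigma>0$ and put $s^2=V^2+\sigma^2$. The clean data $(X,y)$ consist of $n$ independent pairs
$$x_i\sim\mathsf N(0,I_p),\qquad y_i=\langle x_i,\theta_0\rangle+\sigma w_i,$$
where $\|\theta_0\|=V$ and $w_i\sim\mathsf N(0,1)$ is independent of $x_i$.

**Standard and adversarial risk.** For a fresh pair $(x,y)$ and a fixed test radius $\varepsilon_{\rm test}\ge0$, let
$$\mathsf{SR}(\theta)=\mathbb E(y-\langle x,\theta\rangle)^2,\qquad \mathsf{AR}(\theta)=\mathbb E\max_{\|\Delta\|\le\varepsilon_{\rm test}}(y-\langle x+\Delta,\theta\rangle)^2 .$$
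Both are convex in $\theta$. By [JSH20, Lemma 3.1],
$$\mathsf{SR}(\theta)=\sigma^2+\|\theta-\theta_0\|^2,\qquad \mathsf{AR}(\theta)=\mathsf{SR}(\theta)+2\sqrt{2/\pi}\,\varepsilon_{\rm test}\|\theta\|\sqrt{\mathsf{SR}(\theta)}+\varepsilon_{\rm test}^2\|\theta\|^2. \tag{2.1}$$
We describe tradeoffs through the weighted risks $J_\lambda(\theta;\theta_0)=\lambda\,\mathsf{SR}(\theta)+(1-\lambda)\,\mathsf{AR}(\theta)$ for $\lambda\in[0,1]$.

**Definition 2.2 (Poisoning).** An adversary who sees $\theta_0$ and the clean data replaces each $x_i$ by $x_i'=x_i+\Delta_i$, where $\|\Delta_i\|\le\xi$. The labels are unchanged. A *learner* is a Borel map $\mathcal A$ from the poisoned data $(X',y)$ to $\mathbb R^p$, and it may depend on $V,\sigma,\xi$. The minimax risk is
$$\mathcal M_\lambda=\inf_{\mathcal A}\ \sup_{\|\theta_0\|=V}\ \mathbb E\sup_{\|\Delta_i\|\le\xi}J_\lambda\big(\mathcal A(X+\Delta,y);\theta_0\big).$$

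**Asymptotic regime.** Limits are taken along an arbitrary sequence of triples $(n,p,\xi)$ with $p\ge2$ and $\delta=n/p\to\infty$. Since $\delta$ may grow arbitrarily slowly, this covers the iterated limit of [JSH20], in which $n\to\infty$ first and $\delta\to\infty$ afterwards.

## 3 Main Results

### 3.1 Fundamental tradeoffs under poisoning

For $r\in[0,V]$ and $t\ge0$, define
$$\mathsf S_r(t)=s^2-2t\sqrt{V^2-r^2}+t^2,\qquad \mathsf A_r(t)=\mathsf S_r(t)+2\sqrt{2/\pi}\,\varepsilon_{\rm test}\,t\sqrt{\mathsf S_r(t)}+\varepsilon_{\rm test}^2t^2,$$
$$\Phi_\lambda(r)=\min_{t\ge0}\big\{\lambda\,\mathsf S_r(t)+(1-\lambda)\,\mathsf A_r(t)\big\}.$$
Note that $\mathsf S_r(t)=\sigma^2+r^2+(t-\sqrt{V^2-r^2})^2$. So the values $\Phi_\lambda(r)$ describe the Pareto curve of [JSH20] for **signal power $V^2-r^2$ and noise power $\sigma^2+r^2$**.

The function $\Phi_\lambda$ is continuous and nondecreasing. It runs from the clean optimum $\Phi_\lambda(0)=\min_\theta J_\lambda(\theta;\theta_0)$ to $\Phi_\lambda(V)=s^2$, the risk of predicting zero. Also, $\Phi_1(r)=\sigma^2+r^2$.

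The following theorem is proved in Sections 6.2–6.4.

**Theorem 3.1.** *Consider the setting of Definitions 2.1 and 2.2, with $\delta\to\infty$.*

*(a) If $\xi/\sqrt{2\log\delta}\to\eta\in[0,\infty]$, then for every $\lambda\in[0,1]$,*
$$\mathcal M_\lambda\ \longrightarrow\ \Phi_\lambda\big(\min\{s\eta,V\}\big).$$

*(b) If $\xi$ is bounded away from zero, the minimax excess standard risk is*
$$\mathcal M_1-\sigma^2=(1+o(1))\,\min\Big\{V^2,\ \frac{\xi^2(V^2+\sigma^2)}{2\log\delta}\Big\}.$$

The optimal learners are simple. Let $I$ index the $k=\lceil p\log\delta\rceil$ largest values of $|y_i|$, and put
$$\widetilde\theta=s^2\,\frac{\sum_{i\in I}\operatorname{sign}(y_i)\,x_i'}{\sum_{i\in I}|y_i|}. \tag{3.1}$$
Rescalings of this one vector attain the whole curve. On these samples the conditional mean of $x_i$ given $y_i$ has size of order $\sqrt{\log\delta}$, while the adversary's budget is still $\xi$. The main content of the theorem is that no other use of the data improves even the leading constant.

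As in [JSH20], the curve in (a) concerns linear predictors. The lower bound in (b) also holds for nonlinear predictors; see the remark after Lemma 6.1. The upper bounds rely on the Gaussian model, and we do not determine the exact tradeoff at a fixed finite $\delta$.

### 3.2 Algorithmic tradeoffs under poisoning

By [JSH20, Section 6.2], adversarial training with radius $\varepsilon\ge0$ on the poisoned data returns
$$\widehat\theta^\varepsilon\in\arg\min_\theta\ \frac1n\sum_{i=1}^n\big(|y_i-\langle x_i',\theta\rangle|+\varepsilon\|\theta\|\big)^2. \tag{3.2}$$
For fixed $\xi$, Theorem 3.1 says that the clean curve is attainable in the limit. The next theorem, proved in Section 6.5, shows that (3.2) does not attain it. In each part, one attack works for all radii simultaneously.

**Theorem 3.2.** *Fix $\xi>0$ and let $\delta\to\infty$.*

*(a) There is an attack, acting on each sample separately, such that for every $\lambda\in[0,1]$,*
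$$\inf_{\varepsilon\ge0}J_\lambda(\widehat\theta^\varepsilon;\theta_0)\ \ge\ \Phi_\lambda\big(\min\{s\xi/4,V\}\big)-o_P(1).$$
*In particular, the excess standard risk is at least $\min\{s^2\xi^2/16,V^2\}-o_P(1)$.*

*(b) If $\xi>\sqrt{\pi/2}\,V/s$, then with probability tending to one there is an attack under which $\widehat\theta^\varepsilon=0$ for all $\varepsilon>0$.*

### 3.3 The role of the size and quality of the training data

With clean data, least squares reaches excess standard risk $\alpha$ from about $p\sigma^2/\alpha$ samples. Any positive poisoning budget makes the dependence on $1/\alpha$ exponential.

**Corollary 3.3.**

*(a) As $\delta\to\infty$, we have $\mathcal M_\lambda\to\Phi_\lambda(0)$ for all $\lambda$ if and only if $\xi^2=o(\log\delta)$.*

*(b) Fix $\xi>0$. As $\alpha\to0$, uniformly in $p\ge2$, the least $n$ for which $\mathcal M_1\le\sigma^2+\alpha$ is*
$$n=p\,\exp\Big((1+o(1))\,\frac{\xi^2(V^2+\sigma^2)}{2\alpha}\Big).$$

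*(c) Suppose $\xi\to\infty$ and $\xi^{-2}\log\delta\to\gamma\in(0,\infty)$. The limiting minimax standard risk is below that of the zero predictor if and only if $\gamma>\frac12(1+\sigma^2/V^2)$.*

### 3.4 A computational gap for unknown covariance

With identity covariance, a linear-time learner is optimal. This changes when the covariance must be learned from the poisoned data.

Let $\mathcal P$ be the class of models $x\sim\mathsf N(0,\Sigma)$, $y=\langle x,\theta_0\rangle+w$, with $\frac12I\preceq\Sigma\preceq2I$, $\|\theta_0\|\le2$ and independent noise $w\sim\mathsf N(0,1)$. The excess standard risk is $\|\theta-\theta_0\|_\Sigma^2$, where $\|v\|_\Sigma^2=v^{\mathsf T}\Sigma v$.

A *statistical query* (SQ) algorithm [Kea98] adaptively chooses functions $f:\mathbb R^{p+1}\to[-1,1]$. For each one it receives the mean under the poisoned distribution, up to an adversarial error bounded by a given tolerance. Tolerance $p^{-K}$ is the accuracy of an average of $p^{2K}$ samples.

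**Theorem 3.4.** *Fix $\xi>0$. The constants in (a) and (b) depend only on $\xi$.*

*(a) As $\delta\to\infty$, the minimax excess standard risk over $\mathcal P$ is $\Theta(1/\log\delta)$.*

*(b) Consider the convex program that minimizes the sum of the $p$ largest absolute residuals over $\|\theta\|\le2$. Its worst-case expected excess risk is $O(1/\sqrt{\log\delta})$.*

*(c) Fix $K\ge1$ and let $p\to\infty$. Consider any SQ algorithm that makes at most $e^{\sqrt p/10}$ queries of tolerance $p^{-K}$. There are a model in $\mathcal P$, a randomized attack acting on each sample separately, and valid answers to the queries, such that with probability $1-o(1)$ its excess risk is at least*
$$\frac{\xi}{384\sqrt{K\log p}}.$$

At $n=p^{2K}$, the minimax rate is thus $1/\log n$, while the convex program and the SQ lower bound meet at $1/\sqrt{\log n}$. Part (c) is unconditional within the SQ model; for general polynomial-time algorithms it is evidence only. The proof is in Section 6.6.

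## 4 Further Related Work

The clean-data theory of [JSH20] has been extended in several directions. Xing, Zhang and Cheng [XZC20] give minimax rates for estimating the optimal robust parameter under general covariance. Dohmatob and Scetbon [DS23] determine the population tradeoff up to constants for general attack norms.

Tao et al. [TFY+21] study the same kind of bounded, label-preserving poisoning in classification, and bound the clean risk by the adversarial risk on the poisoned distribution. In [TFW+22] it is shown that such poisoning can damage the robustness of adversarial training. Theorem 3.2 compares adversarial training at every radius with the best possible learner.

The closest minimax results concern Wasserstein contamination with an *average* transport budget [ZJS22, LL23, CD23, NK26]. Chao and Dobriban [CD23] obtain the exact minimax prediction risk when the responses are perturbed. Nietert and Kuhn [NK26] compute the exact local constant for population least squares under 2-Wasserstein perturbations. For identity covariance, the part of their constant due to feature perturbations is $V^2+\sigma^2$. Theorem 3.1(b) shows that, in the Gaussian model with a budget on each sample, this constant is divided by exactly $2\log(n/p)$. To our knowledge, neither this rate nor the tradeoff in Theorem 3.1(a) was known.

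Several ingredients come from elsewhere. Gaussian tails are known to permit slow but consistent estimation under certain missing-data contaminations [MVB+24], and SQ barriers in that setting appear in [VPHK26]. The estimator (3.1) is a form of sliced inverse regression [Li91]. Averaging over rotations is in the spirit of the Hunt–Stein theorem, which is also used in [CD23]. Our pigeonhole argument is a spherical version of the partial coloring and entropy method of Beck and Spencer [Bec81, Spe85]. The SQ proof uses the correlation method of [FGR+17] and the hidden-direction moment matching of [DKS17, DKS19].

## 5 Sketch and roadmap of the proof

We outline the lower bound in Theorem 3.1.

**Step I: Rotating features and noise together (Section 6.2).** Write $y_i=s\langle g_i,\nu\rangle$, where $g_i=(x_i,w_i)$ and $\nu=(\theta_0,\sigma)/s$. Rotating $\nu$ and all the $g_i$ in a plane $\Pi$ containing $\nu$ preserves the labels. If $\theta_0$ moves by $2s\eta$, then sample $i$ moves by at most $2\eta\|P_\Pi g_i\|$. The adversary can present the midpoint of the two data sets whenever $\eta\max_i\|P_\Pi g_i\|\le\xi$.

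For a fixed plane this maximum is about $\sqrt{2\log n}$. The resulting bound is vacuous in the proportional regime. We need $\sqrt{2\log(n/p)}$ instead, so the plane has to depend on the data.

**Step II: Allowing a data-dependent rotation (Section 6.2).** We average the learner's loss over orientations of the feature space. With the $g_i$ and $\nu$ fixed, the averaged loss depends only on which direction is designated as noise. We then compare two such directions pointwise. No claim about the distribution of the rotated sample is needed.

**Step III: Finding the plane (Section 6.3).** Label each unit vector by its inner products with the $g_i$, rounded to a coarse grid. With a half-width slightly above $\sqrt{2\log\delta}$, this label has entropy $o(p)$. Most vectors therefore share their label with a nearly antipodal vector. Half the difference of such a pair has norm close to one and a bounded inner product with *every* sample. Two rounds of this argument produce $\Pi$.

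**Step IV: Completing the proof (Section 6.4).** In the second round we add one bit to the label, recording whether the learner beats the claimed bound. The two vectors of a pair share this bit, and by Step I they cannot both beat the bound. Hence neither does.

## 6 Proofs

### 6.1 Notations

Put $\rho=V/s$, $\kappa=\sigma/s$ and $R=\sqrt{2\log\delta}$, so that $\rho^2+\kappa^2=1$. We write $P_\Pi$ for orthogonal projection onto $\Pi$, and $C,c$ for positive absolute constants. Entropies use natural logarithms. We fix $\lambda$ and drop it from $J_\lambda$ and $\Phi_\lambda$. Suprema of Borel losses over attacks are universally measurable, so the expectations below are well defined.

We use two standard facts [Ver18] about a uniform point $b$ on the unit sphere of a $d$-dimensional space. For a fixed vector $g$, and for a $1$-Lipschitz function $f$ of mean zero,
$$\mathbb P(|\langle g,b\rangle|\ge t)\le2e^{-dt^2/(2\|g\|^2)},\qquad \mathbb P(f(b)\ge t)\le2e^{-cdt^2}. \tag{6.1}$$

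### 6.2 Reduction to a pair of confusable samples

**Lemma 6.1.** *If $\|\theta_0\|=\|\theta_0'\|=V$ and $\|\theta_0-\theta_0'\|=2r>0$, then $J(\theta;\theta_0)+J(\theta;\theta_0')\ge2\Phi(r)$ for every $\theta$.*

*Proof.* Let $\theta\mapsto\theta^\dagger$ be the reflection exchanging $\theta_0$ and $\theta_0'$, and put $\bar\theta=(\theta+\theta^\dagger)/2$. By (2.1), $J(\theta;\theta_0')=J(\theta^\dagger;\theta_0)$. By convexity, the sum is at least $2J(\bar\theta;\theta_0)$. Moreover,
$$\langle\bar\theta,\theta_0\rangle=\langle\bar\theta,(\theta_0+\theta_0')/2\rangle\le\|\bar\theta\|\sqrt{V^2-r^2}.$$
Thus $\mathsf{SR}(\bar\theta)\ge\mathsf S_r(\|\bar\theta\|)$, and (2.1) gives $J(\bar\theta;\theta_0)\ge\Phi(r)$. ∎

For $\lambda=1$ the conclusion holds for any predictor, by the parallelogram law in $L^2(\mathsf N(0,I_p))$. The rest of the lower bound does not use linearity.

Let $G\in\mathbb R^{n\times(p+1)}$ have independent standard Gaussian rows $g_i$. Let $\nu,e\in\mathbb R^{p+1}$ be unit vectors with $\langle\nu,e\rangle=\kappa$. Let $U\in\mathbb R^{p\times(p+1)}$ satisfy $UU^{\mathsf T}=I_p$ and $Ue=0$. Set
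$$x_i=Ug_i,\qquad y_i=s\langle g_i,\nu\rangle,\qquad\theta_0=sU\nu. \tag{6.2}$$
Then $\|\theta_0\|=V$ and $y_i-\langle x_i,\theta_0\rangle=\sigma\langle g_i,e\rangle$. So for fixed $(\nu,e,U)$, this is a clean sample from Definition 2.1.

Fix a learner $\mathcal A$. For the data (6.2), define
$$F(G,\nu,e)=\mathbb E_U\sup_{\|\Delta_i\|\le\xi}J\big(\mathcal A(X+\Delta,y);\theta_0\big),$$
where $U$ has the unique law on the admissible matrices that is invariant under left multiplication by orthogonal matrices. We always have $F\ge\Phi(0)$. If $(\nu,e)$ is independent of $G$, then $\mathbb EF$ is at most the worst-case risk of $\mathcal A$.

**Lemma 6.2.** *Fix $G$ and unit vectors $\nu,e,e'$ with $\langle\nu,e\rangle=\langle\nu,e'\rangle=\kappa$. Suppose an orthogonal matrix $O$ satisfies $Oe'=e$ and $\|Og_i-g_i\|\le2\xi$ for all $i$. Then*
$$F(G,\nu,e)+F(G,\nu,e')\ge2\Phi\big(s\|O\nu-\nu\|/2\big).$$

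*Proof.* If $U$ has the invariant law for $e$, then $UO$ has the invariant law for $e'$. The two data sets given by (6.2) have the same labels. Their features $Ug_i$ and $UOg_i$ are within $\xi$ of their midpoints. Hence the adversary can present the same data in both cases, and the learner returns the same vector.

The two parameters are $sU\nu$ and $sUO\nu$. Since $\langle O\nu,e\rangle=\langle\nu,e'\rangle=\langle\nu,e\rangle$, the vector $O\nu-\nu$ is orthogonal to $e$. The parameters are therefore at distance $s\|O\nu-\nu\|$. Apply Lemma 6.1 and average over $U$. ∎

### 6.3 Antipodal pairs via the entropy method

**Lemma 6.3.** *Let $b$ be uniform on the unit sphere of a $d$-dimensional space. Let $m$ be a measurable labeling of the sphere by a countable set, and suppose $m(b)$ has entropy $H$. For any $\zeta>0$, with probability at least $1-C(H+1)/(\zeta^2d)$ there is a unit vector $b'$ with $m(b')=m(b)$ and $\|b+b'\|\le\zeta$.*

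*Proof.* Let $C_j$ be the set of points with label $j$. Put $B_j=\{b\in C_j:\operatorname{dist}(-b,C_j)\ge\zeta\}$ and $B=\bigcup_jB_j$. It suffices to bound $\mathbb P(B)$.

For nonempty $B_j$, the function $\operatorname{dist}(\cdot,-B_j)-\operatorname{dist}(\cdot,B_j)$ is odd and $2$-Lipschitz, and it is at least $\zeta$ on $B_j$. By (6.1), $\mathbb P(B_j)\le2e^{-c\zeta^2d}$. The pair $(m(b),\mathbf 1_B(b))$ has entropy at most $H+\log2$, so
$$H+\log2\ \ge\ \sum_j\mathbb P(B_j)\log\frac1{\mathbb P(B_j)}\ \ge\ \mathbb P(B)\,(c\zeta^2d-\log2).$$
Hence $\mathbb P(B)\le(H+2\log2)/(c\zeta^2d)$. ∎

For $a>0$, write $[t]_a=\lfloor t/(2a)+1/2\rfloor$. If $[t]_a=[t']_a$, then $|t-t'|/2\le a$.

**Lemma 6.4.** *Let $\beta\in[1/2,1]$ and $a\ge1$. If $\mathbb P(|W|\ge t)\le2e^{-\beta t^2/2}$ for all $t>0$, then $[W]_a$ has entropy at most $Ca^2e^{-\beta a^2/2}$.*

*Proof.* We have
$$\mathbb E\big|[W]_a\big|\le\sum_{j\ge1}\mathbb P\big(|W|\ge(2j-1)a\big)\le Ce^{-\beta a^2/2}.$$
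Entropy is at most cross-entropy against the law on $\mathbb Z$ proportional to $e^{-a^2|j|/2}$. This cross-entropy is
$$\frac{a^2}2\,\mathbb E\big|[W]_a\big|+\log\Big(1+\frac2{e^{a^2/2}-1}\Big)\le Ca^2e^{-\beta a^2/2}.\qquad∎$$

### 6.4 Proofs for fundamental tradeoffs

#### 6.4.1 Proof of Theorem 3.1: lower bounds

We may assume $\xi>0$. Fix $\beta\in(1/2,1)$ and put
$$L=R/\beta,\qquad r=\beta^3\min\{V,s\xi/R\}.$$
We will show that
$$\mathcal M_\lambda-\Phi(0)\ge(1-o(1))\big(\Phi(r)-\Phi(0)\big). \tag{6.3}$$
Both lower bounds follow on letting $\beta\to1$, since $\Phi$ is continuous and $\Phi_1(r)=\sigma^2+r^2$. All $o(1)$ terms below are uniform over learners.

Choose $\ell\in(0,1]$ such that
$$\omega:=\frac{\rho\ell}{\sqrt{\kappa^2+\rho^2\ell^2}}=\min\{\rho,\ \beta^2\xi/R\}.$$
This is possible because the fraction increases from $0$ to $\rho$ on $[0,1]$. Let $(\nu,u,b)$ be a uniformly random orthonormal triple in $\mathbb R^{p+1}$, independent of $G$. Put
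$$e(b)=\kappa\nu+\rho\big(\sqrt{1-\ell^2}\,u+\ell b\big),\qquad F(b)=F(G,\nu,e(b)).$$
It suffices to prove (6.3) with $\mathbb EF(b)$ in place of $\mathcal M_\lambda$.

**Lemma 6.5.** *Let $\zeta\to0$ be a deterministic sequence. Let $\nu'$ and $b'$ be unit vectors with $b'\perp\nu,u$, $\|\nu+\nu'\|\le\zeta$ and $\|b+b'\|\le\zeta$. Suppose that $\tilde\nu=(\nu-\nu')/2$ and $\tilde b=(b-b')/2$ satisfy*
$$\langle g_i,\tilde\nu\rangle^2+\langle g_i,\tilde b\rangle^2\le L^2+1\quad\text{for all }i. \tag{6.4}$$
*Then $F(b)+F(b')\ge2\Phi(r)$, from some deterministic point of the sequence onwards.*

*Proof.* Let $W$ be the matrix with columns $\tilde\nu,\tilde b$, and let $\Pi$ be its range. In operator norm, $W$ is within $\zeta$ of the matrix with orthonormal columns $\nu,b$. Its singular values therefore lie in $[1-\zeta,1+\zeta]$, and $\|P_\Pi z\|=(1+o(1))\|W^{\mathsf T}z\|$ uniformly in $z$.

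Write $e=e(b)$ and $e'=e(b')$. Using (6.4) and $\kappa>0$, we get
$$\|P_\Pi g_i\|\le(1+o(1))L,\qquad\|P_\Pi\nu\|=1-o(1),\qquad\|P_\Pi e\|=(1+o(1))\sqrt{\kappa^2+\rho^2\ell^2}.$$
The difference $e-e'=2\rho\ell\,\tilde b$ lies in $\Pi$. So the unit vectors $e,e'$ have the same component in $\Pi^\perp$, and components of equal length in $\Pi$. Let $O$ be the rotation of $\Pi$ that fixes $\Pi^\perp$ and sends $e'$ to $e$. For every $z$,
$$\|Oz-z\|=\frac{\|e-e'\|}{\|P_\Pi e\|}\,\|P_\Pi z\|=(1+o(1))\,2\omega\,\|P_\Pi z\|.$$
Consequently, from some point on,
$$\|Og_i-g_i\|\le(1+o(1))\,2\beta\xi\le2\xi,\qquad s\|O\nu-\nu\|/2\ge\beta s\omega\ge r.$$
Apply Lemma 6.2 and the monotonicity of $\Phi$. ∎

By passing to subsequences, it is enough to treat two cases.

**Case 1: $p=O(\log n)$.** Here $\log\delta=(1-o(1))\log n$. Take $\nu'=-\nu$ and $b'=-b$. Each left side of (6.4) is then a $\chi^2_2$ variable. So (6.4) fails with probability at most $ne^{-L^2/2}=n\delta^{-1/\beta^2}\to0$. The variables $F(b)$ and $F(-b)$ have the same law and are at least $\Phi(0)$. Lemma 6.5 now gives (6.3).

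**Case 2: $\log n=o(p)$.** With probability $1-o(1)$,
$$\max_i\|g_i\|^2\le(p-1)/\beta. \tag{6.5}$$
For such a $G$, (6.1) shows that Lemma 6.4 applies to the inner product of $g_i$ with a uniform unit vector in any subspace of dimension at least $p-1$. Note that $ne^{-\beta L^2/2}=p\,\delta^{1-1/\beta}$. Put
$$h=p^{-1}+L^3\delta^{1-1/\beta},\qquad\zeta=h^{1/4}.$$
Both tend to zero.

*First round.* Call a vector $z$ *regular* if $\sum_i\exp(\beta\langle g_i,z\rangle^2/2)\le nL$. The regular vectors form a symmetric convex set. Unconditionally, each $\langle g_i,\nu\rangle$ is standard normal. By Markov's inequality, $\nu$ is regular with probability at least $1-(1-\beta)^{-1/2}/L=1-o(1)$.

Given $G$ satisfying (6.5), label $\nu$ by the integers $[\langle g_i,\nu\rangle]_L$ for $i\le n$, together with a bit recording whether $\nu$ is regular. By subadditivity and Lemma 6.4, this label has entropy at most
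$$\log2+CnL^2e^{-\beta L^2/2}\le Cph.$$
By Lemma 6.3, with probability $1-O(\sqrt h)$ there is a unit vector $\nu'$ with the same label and $\|\nu+\nu'\|\le\zeta$. Thus, with probability $1-o(1)$ over $(G,\nu)$, condition (6.5) holds and there is such a $\nu'$ for which
$$\tilde\nu=(\nu-\nu')/2\ \text{ is regular},\qquad|\langle g_i,\tilde\nu\rangle|\le L\ \text{ for all }i.$$

*Second round.* Fix any such $G,\nu,\nu'$, and fix $u$. Then $b$ is uniform on the unit sphere of a space of dimension $p-1$. Define $a_i\ge1$ by
$$a_i^2=L^2+1-\langle g_i,\tilde\nu\rangle^2.$$
Label $b$ by the integers $[\langle g_i,b\rangle]_{a_i}$, together with a bit recording whether $F(b)<\Phi(r)$. Since $\tilde\nu$ is regular, this label has entropy at most
$$\log2+C(L^2+1)\,e^{-\beta L^2/2}\sum_ie^{\beta\langle g_i,\tilde\nu\rangle^2/2}\le Cph.$$
With probability $1-O(\sqrt h)$, Lemma 6.3 gives a unit vector $b'\perp\nu,u$ with the same label and $\|b+b'\|\le\zeta$. Then $|\langle g_i,\tilde b\rangle|\le a_i$ for all $i$, which is (6.4).

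By Lemma 6.5, $F(b)$ and $F(b')$ cannot both be smaller than $\Phi(r)$. Their labels agree, so neither is. Hence $F(b)\ge\Phi(r)$ with probability $1-o(1)$. Together with $F\ge\Phi(0)$, this proves (6.3). ∎

#### 6.4.2 Proof of Theorem 3.1: upper bounds

Gaussian conditioning gives $x_i=\theta_0y_i/s^2+z_i$. Here the $z_i$ are independent centered Gaussian vectors with covariance at most $I_p$, independent of $y$. Therefore $\bar z=k^{-1}\sum_{i\in I}\operatorname{sign}(y_i)z_i$ satisfies
$$\mathbb E\|\bar z\|^2\le p/k\le1/\log\delta.$$

Fix $\beta\in(0,1)$. We have $\mathbb P(|y_i|\ge s\beta R)=\delta^{-\beta^2+o(1)}$. For large $\delta$, the expected number of such labels is thus at least $p\delta^{1-\beta}\ge2k$. By a Chernoff bound,
$$\mathbb P\big(\text{fewer than $k$ labels satisfy }|y_i|\ge s\beta R\big)\le\exp(-\delta^{1-\beta}/8). \tag{6.6}$$
Outside this event, simultaneously for all attacks,
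$$\|\widetilde\theta-\theta_0\|\le\frac{s\,(\xi+\|\bar z\|)}{\beta R}. \tag{6.7}$$

For (b), project $\widetilde\theta$ onto the ball of radius $V$. The worst-case expected excess risk is at most
$$\frac{s^2\big(\xi+(\log\delta)^{-1/2}\big)^2}{\beta^2R^2}+4V^2\exp(-\delta^{1-\beta}/8)=(\beta^{-2}+o(1))\,\frac{s^2\xi^2}{R^2}.$$
The zero vector has excess risk $V^2$. Take the better of these two learners and let $\beta\to1$.

For (a), the zero vector suffices if $s\eta\ge V$. Otherwise put $r=s\eta<V$. Since $\beta$ is arbitrary, (6.7) gives $\|\widetilde\theta-\theta_0\|\le r+o_P(1)$, uniformly over attacks. With probability tending to one, $\widetilde\theta$ then makes an acute angle with $\theta_0$, and its span passes within $r+o_P(1)$ of $\theta_0$. Hence
$$\big\langle\widetilde\theta/\|\widetilde\theta\|,\theta_0\big\rangle\ge\sqrt{V^2-r^2}-o_P(1).$$
Return $t\,\widetilde\theta/\|\widetilde\theta\|$, or zero if $\widetilde\theta=0$. This learner has bounded risks, which are at most $\mathsf S_r(t)+o_P(1)$ and $\mathsf A_r(t)+o_P(1)$. Choose $t$ to attain $\Phi(r)$ and take expectations. ∎

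#### 6.4.3 Proof of Corollary 3.3

Parts (a) and (c) follow from Theorem 3.1(a) and $\Phi_1(r)=\sigma^2+r^2$, passing to subsequences for (a).

For (b), fix $\gamma\in(0,1)$ and apply Theorem 3.1(b) at
$$n_\pm=\big\lceil p\exp\big((1\pm\gamma)s^2\xi^2/(2\alpha)\big)\big\rceil.$$
For small $\alpha$, the excess risk is above $\alpha$ at $n_-$ and below $\alpha$ at $n_+$. This is uniform in $p$ because the theorem holds along every sequence. Finally, $\mathcal M_1$ is nonincreasing in $n$, since a learner can discard samples. ∎

### 6.5 Proofs for algorithmic tradeoffs

#### 6.5.1 Proof of Theorem 3.2(a)

*The attack.* Put $r=\min\{s\xi/4,V\}$ and choose a unit vector $d$ with $\langle\theta_0,d\rangle=r$. Identify $\mathbb R^p$ with $\mathbb R^p\times\{0\}$, and let $z\mapsto z^\dagger$ be reflection across $d^\perp$ in $\mathbb R^{p+1}$. Let $g=(x,w)$, $\nu=(\theta_0,\sigma)/s$ and $\Pi=\operatorname{span}(\nu,\nu^\dagger)$. Let $O$ be the rotation of $\Pi$ with $O\nu=\nu^\dagger$.

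If $\|P_\Pi g\|\le2$, replace $x$ by the first $p$ coordinates of $Og$. Otherwise leave $x$ unchanged. The displacement is at most $2\|\nu-\nu^\dagger\|=4r/s\le\xi$.

*Population comparison.* Let $m_q(\theta)=\mathbb E|y-\langle x',\theta\rangle|^q$ for $q=1,2$. The residual is $\langle Og,s\nu^\dagger-\theta\rangle$ on the moved samples and $\langle g,s\nu-\theta\rangle$ on the others. Put
$$D=\|P_\Pi(s\nu-\theta)\|,\qquad D'=\|P_\Pi(s\nu^\dagger-\theta)\|,\qquad\tau=\|P_{\Pi^\perp}\theta\|.$$
Then $D'^2-D^2=4r\langle\theta,d\rangle$. Replacing $\theta$ by $\theta^\dagger$ exchanges $D$ and $D'$ and preserves $\tau$. By rotation invariance,
$$m_q(\theta)-m_q(\theta^\dagger)=K_q(D')-K_q(D),\qquad K_q(D):=\mathbb E\big[\chi\,|DZ_1+\tau Z_3|^q\big].$$
Here the $Z_j$ are independent standard normals, and $\chi=1$ if $Z_1^2+Z_2^2\le4$, with $\chi=-1$ otherwise.

For $q=2$ the difference equals $c_0(D'^2-D^2)$, where $c_0=\mathbb E[\chi Z_1^2]=1-6e^{-2}>0$.

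For $q=1$ and $D>0$, we have $K_1'(D)=\mathbb E[\chi Z_1^2\,\psi(|Z_1|)]$, where $\psi(t)=t^{-1}\,\mathbb E\operatorname{sign}(Dt+\tau Z_3)$ is nonnegative and nonincreasing on $t>0$. Write $(Z_1,Z_2)$ in polar coordinates $(\varrho,\alpha)$. Then $\chi\,\psi(\varrho|\cos\alpha|)\ge\chi\,\psi(2|\cos\alpha|)$, and so
$$K_1'(D)\ge\mathbb E[\chi\varrho^2]\;\mathbb E\big[\cos^2\alpha\;\psi(2|\cos\alpha|)\big]\ge0.$$
Thus, whenever $\langle\theta,d\rangle\ge0$,
$$m_2(\theta)-m_2(\theta^\dagger)=4c_0r\langle\theta,d\rangle,\qquad m_1(\theta)\ge m_1(\theta^\dagger). \tag{6.8}$$

*Passing to the sample.* The vectors $(x_i',y_i)$ are i.i.d. and sub-Gaussian, with a constant independent of $p$. Hence the empirical versions $\widehat m_q$ satisfy
$$\sup_{\|\theta\|\le2V}|\widehat m_q(\theta)-m_q(\theta)|=O_P(\sqrt{p/n}).$$
For $q=2$ this is the standard bound for sample second-moment matrices. For $q=1$ it follows from symmetrization and contraction [Ver18, Chapters 4 and 6].

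Let $\theta=\widehat\theta^\varepsilon$. If $\|\theta\|>2V$, then $J(\theta;\theta_0)\ge s^2\ge\Phi(r)$, so assume $\|\theta\|\le2V$. The objective (3.2) equals
$$\widehat m_2(\theta)+2\varepsilon\|\theta\|\,\widehat m_1(\theta)+\varepsilon^2\|\theta\|^2.$$
Comparison with zero gives $\varepsilon\|\theta\|\le\|y\|/\sqrt n=O_P(1)$. Comparison with $\theta^\dagger$, using (6.8), then gives $\langle\theta,d\rangle\le o_P(1)$ uniformly in $\varepsilon$. Therefore
$$\langle\theta,\theta_0\rangle=\langle\theta,\theta_0-rd\rangle+r\langle\theta,d\rangle\le\|\theta\|\sqrt{V^2-r^2}+o_P(1).$$
By (2.1), $J(\theta;\theta_0)\ge\Phi(r)-o_P(1)$. ∎

#### 6.5.2 Proof of Theorem 3.2(b)

Take $\Delta_i=-\operatorname{sign}(y_i)\,X^{\mathsf T}y/\|y\|_1$. In probability, $\|X^{\mathsf T}y/n-\theta_0\|\to0$ and $\|y\|_1/n\to s\sqrt{2/\pi}$. So the attack is within budget with probability tending to one.

It makes $X'^{\mathsf T}y=0$, and hence $\|y-X'\theta\|\ge\|y\|$ for all $\theta$. The objective (3.2) is then at least $\|y\|^2/n+\varepsilon^2\|\theta\|^2$. For $\varepsilon>0$ its unique minimizer is zero. ∎

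### 6.6 Proofs for unknown covariance

#### 6.6.1 Proof of Theorem 3.4(a) and (b)

The lower bound in (a) is Theorem 3.1(b) with $V=\sigma=1$.

For the upper bounds, let $T(z)$ be the average of the $p$ largest absolute entries of $z\in\mathbb R^n$. This is a norm, with $T(z)\le\|z\|/\sqrt p$ and $T(z)\le\|z\|_\infty$. Let $m$ be its mean on a standard Gaussian vector. By (6.6), $m\ge R/2$ for large $\delta$.

We use Gordon's inequality [Gor85]. If a norm $T$ on $\mathbb R^n$ satisfies $T\le\varsigma\|\cdot\|$ and has Gaussian mean $m$, and $G$ is a standard Gaussian $n\times N$ matrix, then
$$m-\varsigma\sqrt N\le\mathbb E\min_{\|v\|=1}T(Gv)\le\mathbb E\max_{\|v\|=1}T(Gv)\le m+\varsigma\sqrt N.$$
Both extrema are $\varsigma$-Lipschitz in $G$, so their variances are at most $\varsigma^2$. With $N=p+1$ and $\varsigma=p^{-1/2}$, it follows that $Z=\max_{\|v\|=1}|T(Gv)-m|$ has $\mathbb EZ^2\le C$.

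Let $\Gamma$ be the covariance of $(x,y)$. Its operator norm is at most $C$ on $\mathcal P$. The clean data matrix can be written as $G\Gamma^{1/2}$. Let $D=[X',y]$ be the poisoned one. Since $T\le\|\cdot\|_\infty$, for all $v$ and all attacks,
$$\big|T(Dv)/m-\|v\|_\Gamma\big|\le E\,\|v\|,\qquad E:=(CZ+\xi)/m. \tag{6.9}$$
Note that $\mathbb EE^2=O(1/\log\delta)$.

For (a), choose a model in the compact class $\mathcal P$ whose covariance $\widehat\Gamma$ minimizes $\max_{\|v\|=1}\big|T(Dv)/m-\|v\|_{\widehat\Gamma}\big|$. By (6.9), $\big|\|v\|_{\widehat\Gamma}-\|v\|_\Gamma\big|\le2E$ on unit vectors. Hence $\|\widehat\Gamma-\Gamma\|_{\rm op}\le CE$. On $\mathcal P$, the parameter $\theta_0=\Sigma^{-1}\mathbb E[xy]$ is a $C$-Lipschitz function of $\Gamma$. The parameter of the chosen model therefore has excess risk at most $CE^2$.

For (b), let $\widehat\theta$ solve the convex program. Apply (6.9) to $v=(-\widehat\theta,1)$ and $v=(-\theta_0,1)$. Optimality gives
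$$\big(1+\|\widehat\theta-\theta_0\|_\Sigma^2\big)^{1/2}\le1+2\sqrt5\,E.$$
So the excess risk is at most $C(E+E^2)$. Take expectations. ∎

#### 6.6.2 Proof of Theorem 3.4(c)

Set
$$B=2\sqrt{K\log p},\qquad\tau^2=\frac{\xi}{24B},\qquad M=\frac{\xi}{2\tau},\qquad k=\lceil12K\rceil.$$
Then $\tau\to0$, $M\to\infty$ and $\sqrt2\,\tau B\le M/8$. Let $\varphi$ be the standard normal density and $h_j$ the orthonormal Hermite polynomials.

*The models.* Let $e_1$ be the first coordinate vector. For a unit vector $v\perp e_1$, take independent $g\sim\mathsf N(0,I_p)$ and $w\sim\mathsf N(0,1)$, and put
$$t=\langle g,v\rangle,\qquad x=g+\tau t\,e_1,\qquad y=g_1+w.$$
For large $p$ this model belongs to $\mathcal P$, with parameter $\theta_v=e_1-\tau v$. Define
$$z=\sqrt2\,(x_1-y/2)=(g_1-w)/\sqrt2+\sqrt2\,\tau t.$$
A sample is equivalent to $(y,z,x_2,\dots,x_p)$, and $t=\langle x,v\rangle$. The label $y$, the component of $x$ orthogonal to $e_1$ and $v$, and the pair $(z,t)$ are mutually independent. The attack changes only $(z,t)$.

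*First stage of the attack.* If $|t|\le M$, subtract $\tau t$ from $x_1$. This moves $x$ by at most $\xi/2$. Afterwards $(z,t)$ has density $\varphi(z)\varphi(t)\Lambda(z,t)$, where
$$\Lambda(z,t)=\begin{cases}1,&|t|\le M,\\ \exp(\sqrt2\,\tau tz-\tau^2t^2),&|t|>M.\end{cases}$$
For $|z|\le B$ we have $\Lambda(z,t)\le e^{t^2/8}$. Since $M\to\infty$, it follows that $\Lambda(z,\cdot)\to1$ in $L^2(\varphi)$, uniformly over $|z|\le B$. In particular, the coefficients $\mu_j(z)=\int h_j\Lambda\varphi\,dt$ satisfy $\mu_0\to1$ and $\mu_1,\dots,\mu_k\to0$ uniformly there.

*Second stage.* Let $I=[-\xi/4,\xi/4]$. By linear independence of $h_0,\dots,h_k$ on $I$, there are fixed bounded functions $q_1,\dots,q_k$ supported on $I$ such that $\int q_jh_l\,dt=\mathbf 1_{j=l}$ for $0\le l\le k$. For large $p$ and $|z|\le B$, the function $\varphi-\sum_{j=1}^k\mu_j(z)q_j$ is positive on $I$, and has the same integral there as $\varphi$.

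When $|z|\le B$ and $t\in I$, resample $t$ within $I$ from the density proportional to this function, keeping $z$ fixed. This moves $x$ by at most $\xi/2$, so the whole attack is within budget.

Given $z$ with $|z|\le B$, the variable $t$ now has density
$$A_z(t)=\frac{\varphi(t)\Lambda(z,t)-\sum_{j=1}^k\mu_j(z)q_j(t)}{\mu_0(z)}.$$
It satisfies $\int h_jA_z\,dt=0$ for $1\le j\le k$, and $\|A_z/\varphi-1\|_{L^2(\varphi)}\le1$ for large $p$.

*Correlations.* Let $Q_v$ be obtained from the poisoned law by resampling $t$ from $\varphi$ whenever $|z|>B$. The two laws differ in total variation by at most
$$\mathbb P(|z|>B)\le4\exp\big(-B^2/(2+4\tau^2)\big)=o(p^{-K}).$$
Let $Q_0$ be obtained by always resampling $t$ from $\varphi$. This law does not depend on $v$. Put $L_v=dQ_v/dQ_0$.

Under $Q_0$, we have $\mathbb E[h_j(\langle x,v\rangle)h_l(\langle x,v'\rangle)\mid z]=\mathbf 1_{j=l}\langle v,v'\rangle^j$. Expanding in Hermite polynomials conditionally on $z$ gives
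$$\big|\mathbb E_{Q_0}(L_v-1)(L_{v'}-1)\big|\le|\langle v,v'\rangle|^{k+1}. \tag{6.10}$$

*Counting queries.* By (6.1) and a union bound, there is a set $\mathcal V$ of $\lfloor e^{\sqrt p/5}\rfloor$ unit vectors orthogonal to $e_1$ whose pairwise inner products are at most $p^{-1/4}$ in absolute value.

For a query $f$, let $S$ be the set of $v\in\mathcal V$ with $|\mathbb E_{Q_v}f-\mathbb E_{Q_0}f|>p^{-K}/2$. Sum these differences with the appropriate signs. Cauchy–Schwarz and (6.10) give
$$|S|\,p^{-K}/2\le\big(|S|+|S|^2p^{-3K}\big)^{1/2}.$$
Hence $|S|\le8p^{2K}$ for large $p$. For $v\notin S$, the value $\mathbb E_{Q_0}f$ is a valid answer for the poisoned law.

Let the oracle answer $\mathbb E_{Q_0}f$ whenever that is valid, and the true mean otherwise. Fix the algorithm's random choices. For all but $8p^{2K}e^{\sqrt p/10}=o(|\mathcal V|)$ vectors $v$, it receives the same answers and returns the same $\widehat\theta$. The parameters $\theta_v$ are pairwise more than $\tau$ apart, so at most one is within $\tau/2$ of $\widehat\theta$.

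Averaging over $v$ and the random choices, we find a $v$ for which, with probability $1-o(1)$,
$$\|\widehat\theta-\theta_v\|_\Sigma^2\ge\frac12\cdot\frac{\tau^2}4=\frac{\xi}{384\sqrt{K\log p}}.\qquad∎$$
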